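# Aggregation for Linear Inverse Problems: a Short Proof of the Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the sharp oracle inequality of Hebiri, Loubes and Rochet for $\ell^1$ aggregation from indirect observations. The part of the noise which the penalty fails to dominate is centered, so it contributes at most twice its second moment to the risk. No deviation or concentration inequality is invoked. The estimator and the main term are unchanged, while the remainder is smaller and does not depend on the signal.

## Introduction

Suppose that a function $x^*$ is seen only through a known linear operator $F$ and an additive noise,

$$y_i=F(x^*)(t_i)+\delta_i,\qquad i=1,\dots,n. \tag{1}$$

Given preliminary estimators $x_1,\dots,x_M$, linear aggregation looks for a data-driven combination which does almost as well as the best sparse one. Hebiri, Loubes and Rochet [7, Theorem 2.1] achieve this with an $\ell^1$ penalty whose weights reflect the ill-posedness of $F$. Their oracle inequality has leading constant one and holds in expectation. A similar estimator is studied in probability in [10], and sharp bounds in expectation for a different procedure, Q-aggregation, are given in [1].

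Proofs of such $\ell^1$ inequalities share a deterministic computation, which goes back to [8] and appears in compact form in [4, Proposition 4]. It applies on the event where the penalty dominates the noise, so a further argument is needed to reach the expected risk. We know of two. The first, used in [7] following [6], bounds the loss afresh on the complementary event. It then needs a second event, a $\chi^2$ deviation inequality, a fourth moment of the noise and a Gaussian tail bound. The second [2, 3, 4] applies the Gaussian concentration theorem and integrates over the confidence level. It allows penalties that are not tied to that level, but its remainder, as in [3, Corollary 4.4], lacks the factor $1/M$ obtained in [7].

Here we truncate the noise and run the deterministic computation once, for all outcomes. The discarded part $\eta$ of the noise leaves a single linear term. By symmetry $\mathbb E\eta=0$, and this term costs at most $2\,\mathbb E\|\eta\|_n^2$. The latter moment is bounded using the lack of memory of the exponential law.

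The ingredients are classical. Inequalities (10) and (12) below are the computation of [8, 4]. Inequality (11) is the nonexpansiveness of proximal maps [9], see also [4, Proposition 3]. Comparing the Lasso with its noiseless version is an idea found in [11]. Symmetric truncation, and the comparison of a Gaussian tail with a planar one, are standard devices. Our contribution is to combine them into a direct passage to the expectation, which we have not seen elsewhere.

Section 1 fixes the model and Section 2 states the result. Appendix **A** rewrites the criterion as a direct least squares problem. It also explains three points where the printed notation of [7] must be corrected for the statement to be meaningful and true. The proof is in Appendix **B**.

## 1 Inverse problem model

In (1), the design $t_1,\dots,t_n$ is fixed and the $\delta_i$ are independent $\mathcal N(0,1)$ variables. Functions are identified with their values on the design, and we write

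$$\langle u,v\rangle_n=\frac1n\sum_{i=1}^n u(t_i)v(t_i),\qquad \|v\|_n^2=\langle v,v\rangle_n .$$

As in [7], the operator is described by singular values $b_1\geqslant\dots\geqslant b_n>0$ and two bases $(\psi_j)$, $(\varphi_j)$, both orthonormal for $\langle\cdot,\cdot\rangle_n$, such that

$$Fv=\sum_{j=1}^n b_j\langle v,\psi_j\rangle_n\,\varphi_j. \tag{2}$$

Inverting $F$ amplifies the noise. The amplification in the direction $v$ is measured by

$$\sigma^2(v)=\sum_{j=1}^n b_j^{-2}\langle v,\psi_j\rangle_n^2. \tag{3}$$

The typical example is $b_j=Cj^{-t/2}$, where $t$ is the index of ill-posedness. The theorem requires no particular decay.

## 2 Aggregation with $\ell^1$ penalty

Let $x_1,\dots,x_M$ be fixed functions, with $2\leqslant M\leqslant n$. If they come from an independent sample, we work conditionally on it. Let $H$ be their linear span, and put $x_\lambda=\sum_m\lambda_mx_m$ for $\lambda\in\mathbb R^M$. The loss and the penalty are

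$$\gamma(v)=\sum_{j=1}^n\big\langle y-Fv,\,\varphi_j/b_j\big\rangle_n^2,\qquad \operatorname{pen}(\lambda)=r_n\sum_{m=1}^M\sigma_m|\lambda_m|,$$

where

$$\sigma_m=\sigma(x_m),\qquad r_n=3\sqrt{2L/n},\qquad L=\log(M^2n).$$

The aggregate is

$$\hat x=x_{\hat\lambda},\qquad \hat\lambda\in\arg\min_{\lambda\in\mathbb R^M}\{\gamma(x_\lambda)+\operatorname{pen}(\lambda)\}. \tag{4}$$

For $d\in\mathbb R^M$ and $S\subset\{1,\dots,M\}$, the vector $d_S$ is obtained by setting to zero the coordinates of $d$ outside $S$. The Euclidean norm is $|\cdot|_2$. The assumption is a weighted form of the restricted eigenvalue condition of [5].

**Assumption $RE(s)$:** With $\Gamma_S=\{d:\ \sum_{m\notin S}\sigma_m|d_m|\leqslant5\sum_{m\in S}\sigma_m|d_m|\}$,

$$\phi(s):=\inf\left\{\frac{\|x_d\|_n}{|d_S|_2}:\ |S|\leqslant s,\ d\in\Gamma_S,\ d_S\neq0\right\}>0 .$$

This forces $\sigma_m>0$ for every $m$, so the criterion in (4) is coercive and has a minimizer. Finally, let

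$$B=\max\{\sigma^2(v):\ v\in H,\ \|v\|_n=1\}$$

be the largest amplification on the span of the collection.

**Theorem 2.1** *Let $1\leqslant\bar s\leqslant M$ and assume $RE(\bar s)$. Then*

$$\mathbb E\|\hat x-x^*\|_n^2\leqslant\inf_{\lambda:\ |S|=s\leqslant\bar s}\left\{\|x_\lambda-x^*\|_n^2+\frac{25}{36}\,r_n^2\,\phi^{-2}(s)\sum_{m\in S}\sigma_m^2\right\}+\frac{2B(M+2L)}{Mn^2}, \tag{5}$$

*where $S$ is the support of $\lambda$, and the second term in braces is zero if $S$ is empty. The last term of (5) is at most $8B/(Mn)$.*

Theorem 2.1 of [7] has the same infimum, followed by the remainder

$$\frac{4\|x^*\|_n^2+12\,b_{max}^{-2}}{Mn}+\frac{6\,b_{max}^{-2}(M+1)}{n}\,e^{-n/8}, \tag{6}$$

in which $b_{max}^{-2}$ serves as an upper bound on the amplification of the noise. Inequality (5) implies that result as soon as $b_{max}^{-2}\geqslant B$. This holds for every collection with $b_{max}^{-2}=\max_{j\leqslant n}b_j^{-2}$. It holds with the printed value $\max_{j\leqslant M}b_j^{-2}$ when the collection lies in the span of $\psi_1,\dots,\psi_M$. Appendix **A** shows that the printed value cannot be used in general.

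Consider now $b_j=Cj^{-t/2}$. Since $(M+2L)/M\leqslant3+\log n$, the remainder in (5) is $O(n^{t-2}\log n)$ uniformly in $M$. It thus vanishes for $t<2$, compared with the range $t<1$ given in [7]. Moreover, when $t<1$,

$$(n/M)^t\,\frac{M+2L}{n}\leqslant1+6n^{t-1}\log n\leqslant6$$

for all $n$ beyond a threshold depending only on $t$. In that regime (5) implies the bound of [7] even with the printed value of $b_{max}^{-2}$, for every collection.

## Appendix A

**Reduction to a direct problem.** Let $\zeta=\sum_jb_j^{-1}\langle\delta,\varphi_j\rangle_n\psi_j$, and let $\varepsilon$ be its orthogonal projection onto $H$. By (2), $\gamma(v)=\|x^*+\zeta-v\|_n^2$. Hence

$$\gamma(v)=\|v-x^*-\varepsilon\|_n^2+c,\qquad v\in H, \tag{7}$$

where $c$ does not depend on $v$.

The variables $\langle\delta,\varphi_j\rangle_n$ are independent $\mathcal N(0,1/n)$, so $\langle\varepsilon,v\rangle_n\sim\mathcal N(0,\sigma^2(v)/n)$ for $v\in H$. Take an orthonormal basis $(u_k)$ of $H$ which diagonalizes the quadratic form $\sigma^2$. Since only the law of $\varepsilon$ matters, we may write $\varepsilon=n^{-1/2}\sum_{k\leqslant\dim H}\sigma(u_k)\xi_ku_k$ with $\xi\sim\mathcal N(0,I_M)$. Therefore

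$$\|\varepsilon\|_n^2\leqslant\frac Bn|\xi|_2^2,\qquad \langle\varepsilon,x_m\rangle_n=\frac{\sigma_m}{\sqrt n}\,a_m^\top\xi, \tag{8}$$

for some deterministic unit vectors $a_m\in\mathbb R^M$.

**On the notation of [7].** The rest of this appendix is not used in the proof.

(i) The ratio defining $\phi(s)$ is printed with numerator $\|x_d\|_n^2$, which makes its infimum zero by scaling. We use the homogeneous ratio, as the proof in [7] does.

(ii) The weights are printed as $\sigma_m^2=n^{-1}\sum_jX_{jm}^2/b_j^2$, with design entries denoted $X_{jm}=x_m(t_j)$. These must be read as coordinates in the singular basis, $X_{jm}=\sqrt n\langle x_m,\psi_j\rangle_n$, which gives (3). The proof in [7] relies on this when it takes $\sigma_m^2/n$ as the variance of $\langle\varepsilon,x_m\rangle_n$. The two readings agree in the heteroscedastic vector model in which that proof is written, namely when $\psi_j(t_i)=\sqrt n\,\mathbb 1_{\{i=j\}}$.

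(iii) For a general collection and general singular values, the maximum defining $b_{max}^{-2}$ cannot be restricted to $j\leqslant M$.

One example shows that (ii) and (iii) are necessary. Take $n=32$, $M=4$, $x^*=0$ and $x_m=\psi_{n+1-m}$. Let $b_j=1$ for $j\leqslant28$ and $b_j=b<1$ for $j>28$. The collection is orthonormal, so Assumption $RE$ holds. The infimum in (5) is zero, and (6) is less than $3.6\,b_{max}^{-2}/n$. If all the weights equal $w$, the estimator is a soft thresholding rule, with risk

$$\frac4{nb^2}\,\mathbb E\Big(|g|-\tfrac12\,bw\sqrt n\,r_n\Big)_+^2,\qquad g\sim\mathcal N(0,1).$$

The weights (3) give $w=1/b$. The risk then tends to infinity as $b\to0$, although $\max_{j\leqslant M}b_j^{-2}=1$. This proves (iii).

If $\psi_j(t_i)=\sqrt n\,\mathbb 1_{\{i+j=n+1\}}$, weights computed from point values give $w=1$. The risk is then equivalent to $4/(nb^2)$ as $b\to0$, and it exceeds (6) even with $b_{max}^{-2}=b^{-2}$. This proves (ii).

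## Appendix B

**Proof of Theorem 2.1.** Set $\eta=\varepsilon$ if $|\langle\varepsilon,x_m\rangle_n|>r_n\sigma_m/3$ for some $m$, and $\eta=0$ otherwise. For every outcome,

$$|\langle\varepsilon-\eta,x_m\rangle_n|\leqslant r_n\sigma_m/3,\qquad m=1,\dots,M. \tag{9}$$

Moreover $\mathbb E\eta=0$, because $\eta$ is an odd function of the symmetric vector $\varepsilon$. The following bound uses only the symmetry and square integrability of the noise.

**Proposition 2.2** *Let $\lambda$ have support $S$ with $|S|=s\leqslant\bar s$. Put $D=\frac56\,r_n\,\phi^{-1}(s)\big(\sum_{m\in S}\sigma_m^2\big)^{1/2}$, with $D=0$ if $S$ is empty. Then*

$$\mathbb E\|\hat x-x^*\|_n^2\leqslant\|x_\lambda-x^*\|_n^2+D^2+2\,\mathbb E\|\eta\|_n^2 .$$

**Proof of Proposition 2.2.** For $\mu\in\mathbb R^M$, compare the criterion (4) at $\hat\lambda$ and at $\hat\lambda+\tau(\mu-\hat\lambda)$. Use (7) and the convexity of the penalty, divide by $\tau$ and let $\tau\downarrow0$. This gives

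$$2\langle\hat x-x^*-\varepsilon,\ \hat x-x_\mu\rangle_n\leqslant\operatorname{pen}(\mu)-\operatorname{pen}(\hat\lambda). \tag{10}$$

Let $x^0$ be the deterministic aggregate obtained when $\varepsilon=0$. Write (10) for the noisy and for the noiseless problem, each tested at the minimizer of the other, and add. The penalties cancel, leaving $\|\hat x-x^0\|_n^2\leqslant\langle\varepsilon,\hat x-x^0\rangle_n$, so that

$$\|\hat x-x^0\|_n\leqslant\|\varepsilon\|_n. \tag{11}$$

(The same addition for any two values of the noise shows that $\hat x$ is a Lipschitz function of $\varepsilon$, so the expectations below exist.)

Put $d=\hat\lambda-\lambda$ and $h=x_d=\hat x-x_\lambda$. By (10) with $\mu=\lambda$, (9) and the triangle inequality,

$$\begin{aligned}2\langle\hat x-x^*-\eta,\,h\rangle_n&\leqslant\tfrac23\operatorname{pen}(d)+\operatorname{pen}(\lambda)-\operatorname{pen}(\hat\lambda)\\&\leqslant\tfrac53\operatorname{pen}(d_S)-\tfrac13\operatorname{pen}(d_{S^c})\ \leqslant\ 2D\|h\|_n .\end{aligned} \tag{12}$$

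In the last inequality, the left side is negative if $d\notin\Gamma_S$. If $d\in\Gamma_S$, it follows from the Cauchy–Schwarz inequality and $|d_S|_2\leqslant\|h\|_n/\phi(s)$. Hence, for every outcome,

$$\|\hat x-x^*\|_n^2-\|x_\lambda-x^*\|_n^2=2\langle\hat x-x^*,h\rangle_n-\|h\|_n^2\leqslant D^2+2\langle\eta,h\rangle_n .$$

Now take expectations. Since $\eta$ is centered, the deterministic vector $x_\lambda$ in $h$ may be replaced by $x^0$, and (11) yields

$$\mathbb E\langle\eta,h\rangle_n=\mathbb E\langle\eta,\hat x-x^0\rangle_n\leqslant\mathbb E\big[\|\eta\|_n\|\varepsilon\|_n\big]=\mathbb E\|\eta\|_n^2 .$$

The proposition is proved.

It remains to bound $\mathbb E\|\eta\|_n^2$. By (8), $\eta$ vanishes unless $(a_m^\top\xi)^2>2L$ for some $m$. Summing over $m$ and using the rotation invariance of $\xi$,

$$\mathbb E\|\eta\|_n^2\leqslant\frac{BM}n\,\mathbb E\big[|\xi|_2^2\,\mathbb 1_{\{\xi_1^2>2L\}}\big]\leqslant\frac{BM}n\,\mathbb E\big[|\xi|_2^2\,\mathbb 1_{\{\xi_1^2+\xi_2^2>2L\}}\big]=\frac{BM}n\,(M+2L)\,e^{-L}.$$

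For the equality, note that $\xi_1^2+\xi_2^2$ is exponential with mean $2$. It exceeds $2L$ with probability $e^{-L}$, and then has conditional mean $2L+2$. The other $M-2$ squares are independent of it and have mean $1$.

Since $e^{-L}=1/(M^2n)$, inserting this bound in Proposition 2.2 and taking the infimum over $\lambda$ gives (5). Finally, $M+2L\leqslant n+6\log n\leqslant4n$, so the remainder is at most $8B/(Mn)$. $\square$
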